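# A Short Proof of the Optimal Competitive Ratios for Chasing Convex Functions with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex function chasing, a learner answers each convex function with a decision and pays for both the function value and its movement. He, Yang, Jiang and Zhang (2026) recently determined the optimal dimension-free competitive ratios under quadratic growth. Their main theorem gives the ratio $\frac{32}{7}(1+\kappa^{1/3})$ for Euclidean movement and condition number $\kappa$. Its proof combines a multi-stage update with a nested case analysis.

We show that one proximal step, regularized by the unsquared distance to the minimizer, has ratio $3+4\kappa^{1/3}$. The proof takes less than a page. We also give a short proof of the original bound for the original algorithm. For squared Euclidean movement, we reprove their exact ratio, using a new offline path that needs no error estimates.

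**Keywords:** convex function chasing, quadratic growth, competitive ratio, proximal step

## 1 Introduction

Convex function chasing is played on a set $\mathcal X\subseteq\mathbb R^d$, starting from $x_0\in\mathcal X$. In round $t$, the learner sees a convex function $f_t$ and picks $x_t\in\mathcal X$. It pays the hitting cost $f_t(x_t)$ and the movement cost $m(x_t,x_{t-1})$. The learner is *$C$-competitive* if

$$
\sum_{t=1}^T\big(f_t(x_t)+m(x_t,x_{t-1})\big)\le C\sum_{t=1}^T\big(f_t(u_t)+m(u_t,u_{t-1})\big)
$$

for every comparator sequence $u_1,\dots,u_T\in\mathcal X$, with $u_0=x_0$.

For Euclidean movement, $m(x,y)=\|x-y\|$, Argue, Gupta and Guruganesh (2020) placed the optimal ratio for condition number $\kappa$ between $\Omega(\kappa^{1/3})$ and $O(\sqrt\kappa)$. He et al. (2026) closed this gap with Clipped Proximal Descent (CPD). Their analysis uses a progress lemma with three cases, which rests on a clipping lemma, which in turn rests on a geometric lemma with five cases.

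For squared Euclidean movement, $m(x,y)=\frac12\|x-y\|^2$, the same authors showed that Regularized Online Balanced Descent (R-OBD), due to Goel et al. (2019), is exactly optimal under quadratic growth. Their lower bound evaluates an offline path in an infinite-dimensional space, truncates it, and estimates the resulting errors.

In this paper, we give short, self-contained proofs of both theorems.

### 1.1 Main results

A function $f_t$ with minimizer $v_t$ has *$\lambda_t$-quadratic growth* on a set if, for every $z$ in that set,

$$
f_t(z)-f_t(v_t)\ge\frac{\lambda_t}{2}\|z-v_t\|^2. \tag{1}
$$

**Euclidean movement.** The class $\mathcal F_\kappa$ consists of the instances in which each $f_t$ has an $L_t$-Lipschitz gradient and satisfies (1) on $\mathbb R^d$, with $0<L_t\le\kappa\lambda_t$. Here $v_t$ is the global minimizer, which may lie outside $\mathcal X$. We call our one-step algorithm Norm-regularized Proximal Descent (NPD).

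**Theorem 1.** *Let $\kappa\ge1$. On $\mathcal F_\kappa$:*

*(a) NPD is $(3+4\kappa^{1/3})$-competitive;*

*(b) CPD is $\frac{32}{7}(1+\kappa^{1/3})$-competitive.*

Part (a) is our main contribution. It gives the guarantee of He et al. on the same class, with a smaller constant for every $\kappa$. Part (b) is their theorem exactly as they state it. The two proofs are independent.

**Squared Euclidean movement.** The class $\mathcal Q_\lambda$ consists of the instances in which $v_t$ minimizes $f_t$ over $\mathcal X$ and (1) holds on $\mathcal X$ with $\lambda_t=\lambda>0$. Following He et al., for $q>0$ put

$$
\Lambda(q,\delta)=\frac{(1+q\delta^2)^2}{q(1-\delta^2)(q+\delta)},\qquad \phi(q)=\min_{0\le\delta<1}\Lambda(q,\delta),
$$

and define $q^*(\lambda)$ by $\phi(q^*(\lambda))=\lambda$.

**Theorem 2** (He et al., 2026). *On $\mathcal Q_\lambda$, R-OBD is $(1+q^*(\lambda))$-competitive, and no randomized algorithm has a smaller dimension-free ratio.*

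### 1.2 Key techniques

**Euclidean movement.** He et al. discovered that a pull toward the minimizer, of relative length $\kappa^{-1/3}$, closes the gap. CPD applies this pull as a second step, which must be clipped and then projected onto a sublevel set. We instead add $s\|z-v_t\|$ to the proximal objective. The gradient of this term has length exactly $s$, so nothing needs clipping. We balance $s$ against the hitting cost at the point actually played, which removes both the projection and the separate branch for the constrained minimizer. One optimality inequality then accounts for the whole move.

**Squared Euclidean movement.** The upper bound is the argument of He et al. in a more compact form. The lower bound uses their hard distribution, rescaled and without its special last round. The new ingredient is the offline path, which we build from the orthogonal random increments of the instance. Omitting the increments after time $T$ can only decrease the relevant norms, so there is no truncation error.

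**Organization.** Sections 2 and 3 cover earlier work and standard tools. Section 4 proves Theorem 1(a), and Section 5 treats Theorem 2. Appendix A contains the remaining proofs, including that of Theorem 1(b).

## 2 Related work

**Chasing convex bodies and functions.** The problem goes back to Friedman and Linial (1993). Ratios linear in $d$ were obtained by Argue, Gupta, Guruganesh and Tang (2020) and by Sellke (2020). Christianson (2026) gives an $\Omega(d)$ lower bound in every norm.

**Dimension-free guarantees.** Choosing a step through a balance equation is the idea behind the one-dimensional memoryless algorithm of Bansal et al. (2015) and the Online Balanced Descent of Chen, Goel and Wierman (2018). Our Euclidean potential and our use of the gradient bound follow Argue, Gupta and Guruganesh (2020). Their lower bound shows that the exponent in Theorem 1 is optimal.

**Quadratic growth condition.** For squared movement, Goel et al. (2019) introduced two ways to steer toward the minimizer: a second step (Greedy OBD) and a regularizer (R-OBD). CPD resembles the first, and NPD adapts the second to Euclidean movement. Zhang et al. (2021) proved the ratio $1+2/\sqrt\lambda$ on $\mathcal Q_\lambda$. The work closest to ours is He et al. (2026).

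## 3 Preliminaries

**Assumption 1.** *The set $\mathcal X$ is closed and convex, and each $f_t:\mathbb R^d\to[0,\infty)$ is convex.*

**Notation.** Let $g_t=f_t-f_t(v_t)$. A ratio $C\ge1$ for the costs $g_t$ carries over to the costs $f_t$, since both players pay the same extra amount $\sum_t f_t(v_t)\ge0$. When analyzing one round, we write $p=x_{t-1}$, drop the index $t$, and translate so that $v=0$.

**Smoothness and a gradient bound.** On $\mathcal F_\kappa$, every $z\in\mathbb R^d$ satisfies

$$
\|z\|^2\le 2g(z)/\lambda,\qquad \|\nabla g(z)\|^2\le2\kappa\lambda\,g(z). \tag{2}
$$

The first bound is (1). The second follows from $0\le g(z-\nabla g(z)/L)\le g(z)-\|\nabla g(z)\|^2/(2L)$.

**Proximal steps.** Suppose that $x$ minimizes $F+Q$ over $\mathcal X$, where $F$ is convex and $Q$ is differentiable at $x$. Comparing $x$ with $x+\epsilon(w-x)$ and letting $\epsilon\downarrow0$ gives

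$$
F(x)-F(w)\le\langle\nabla Q(x),w-x\rangle\qquad\text{for all }w\in\mathcal X. \tag{3}
$$

For convex $H:\mathbb R^d\to[0,\infty)$, let $\operatorname{prox}_H(p)$ be the unique minimizer of $H(z)+\frac12\|z-p\|^2$ over $\mathcal X$. We use three standard facts.

**Lemma 3.** *Let $p\in\mathcal X$ and $x=\operatorname{prox}_H(p)$.*

*(a) For every $u\in\mathcal X$, we have $\langle p-x,x-u\rangle\ge H(x)-H(u)$.*

*(b) If $H$ is differentiable at $x$, then $\|x-p\|\le\|\nabla H(x)\|$.*

*(c) If $H_s(z)$ is jointly continuous in $(s,z)$, then $\operatorname{prox}_{H_s}(p)$ is continuous in $s$.*

*Proof.* Part (a) is (3) with $F=H$. Taking $F=0$ and $w=p$ instead gives $\|x-p\|^2\le\langle\nabla H(x),p-x\rangle$, which implies (b). For (c), the minimizers are locally bounded because $\frac12\|x-p\|^2\le H_s(p)$. Each of their limit points minimizes the limiting objective, whose minimizer is unique. ∎

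**Potential method.** For Euclidean movement, define the *progress* of a round against $u$ as

$$
P(u)=g(u)+\|p-u\|-\|x-u\|.
$$

In round $t$, the triangle inequality gives

$$
P(u_t)\le g_t(u_t)+\|u_t-u_{t-1}\|+\|x_{t-1}-u_{t-1}\|-\|x_t-u_t\|.
$$

Summing over $t$ shows that the total progress is at most the comparator's cost. An algorithm is therefore $C$-competitive if every round satisfies

$$
g(x)+\|x-p\|\le C\,P(u)\qquad\text{for all }u\in\mathcal X. \tag{4}
$$

## 4 Euclidean movement

This section proves Theorem 1(a). Put $k=\kappa^{1/3}$.

### 4.1 Norm-regularized Proximal Descent

> **Algorithm 1 (NPD), round $t$.** For $s\ge0$, let
> $$H_s(z)=\sqrt{\frac{s}{k(k+1)\lambda_t}}\;g_t(z)+s\|z-v_t\|,\qquad x(s)=\operatorname{prox}_{H_s}(x_{t-1}).$$
> Choose any $s\ge 0$ with $g_t(x(s))=2(k+1)s$, and play $x_t=x(s)$.

Like CPD, the algorithm searches a one-parameter family of convex programs. Unlike CPD, it uses $\lambda_t$. This requires no advance knowledge, because $f_t$ is revealed before the move and we may take the largest constant for which (1) holds.

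### 4.2 Theoretical analysis

**Lemma 4.** *The equation in Algorithm 1 has a solution.*

*Proof.* For $s>0$ we have $H_s(x(s))\le H_s(p)$, so $g(x(s))\le g(p)$ or $\|x(s)\|\le\|p\|$. In either case, $g(x(s))\le\max_{\|z\|\le\|p\|}g(z)$. Thus $g(x(s))-2(k+1)s$ is negative for large $s$. It is nonnegative at $s=0$ and continuous by Lemma 3(c), so it has a zero. ∎

*Proof of Theorem 1(a).* By (4), it suffices to show that the round costs at most $(4k+3)s$ and that $P(u)\ge s$ for every $u\in\mathcal X$. If $s=0$, then $x=p$ and $g(x)=0$, so both claims hold. Assume $s>0$, and write $a=\sqrt{s/(k(k+1)\lambda)}$.

*Cost.* Since $g(x)=2(k+1)s>0$, we have $x\ne0$, so $H_s$ is differentiable at $x$. Lemma 3(b) and (2) give

$$
\|x-p\|\le a\sqrt{2k^3\lambda\cdot2(k+1)s}+s=(2k+1)s.
$$

Hence $g(x)+\|x-p\|\le(4k+3)s$.

*Progress.* If $g(u)\ge g(x)$, then $P(u)\ge g(x)-\|x-p\|\ge s$. Otherwise, put

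$$
D=\|x-u\|>0,\qquad \varepsilon=\max\{0,\,2s-g(u)\}\in[0,2s].
$$

We bound the two terms of $H_s(x)-H_s(u)$ separately. First,

$$
a\big(g(x)-g(u)\big)\ge\varepsilon\|u\|. \tag{5}
$$

This is clear if $\varepsilon=0$. If $\varepsilon>0$, then $g(x)-g(u)=2ks+\varepsilon$, which is at least $2ks$ and also at least $(k+1)\varepsilon$. Using $s^2\ge\varepsilon(2s-\varepsilon)=\varepsilon g(u)$ and (2), we obtain

$$
a^2\big(g(x)-g(u)\big)^2\ge\frac{2\varepsilon s^2}{\lambda}\ge\frac{2\varepsilon^2g(u)}{\lambda}\ge\varepsilon^2\|u\|^2.
$$

Second, by the triangle inequality, $D+\|x\|-\|u\|$ is nonnegative and at least $2(D-\|u\|)$. Since $s\ge\varepsilon/2$, this gives

$$
s\big(\|x\|-\|u\|\big)\ge\varepsilon\big(D-\|u\|\big)-sD. \tag{6}
$$

Adding (5) and (6) yields $H_s(x)-H_s(u)\ge(\varepsilon-s)D$. By Cauchy–Schwarz and Lemma 3(a),

$$
D\|p-u\|\ge\langle p-u,x-u\rangle=D^2+\langle p-x,x-u\rangle\ge D^2+(\varepsilon-s)D.
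$$

Dividing by $D$, we conclude that $P(u)\ge g(u)+\varepsilon-s\ge s$. ∎

## 5 Squared movement

This section treats Theorem 2. Given $q$ and $\delta$, write $C=1+q$ and $h=1+q\delta^2$.

### 5.1 Regularized online balanced descent

With the weights of He et al., R-OBD plays

$$
x_t=\operatorname*{arg\,min}_{z\in\mathcal X}\Big\{f_t(z)+\frac a2\|z-x_{t-1}\|^2+\frac b2\|z-v_t\|^2\Big\},\qquad a=\frac h{1-\delta},\quad b=\frac{a^2}{q(1+\delta)}.
$$

**Lemma 5.** *If $q>0$, $0\le\delta<1$ and $\Lambda(q,\delta)\le\lambda$, then R-OBD is $C$-competitive on $\mathcal Q_\lambda$.*

*Proof.* Put $\ell=(1-\delta)b=h^2/(C-h)$, so that $\ell=(q+\delta)\Lambda(q,\delta)\le(q+\delta)\lambda$. Fix a round, let $\Delta=x-p$, and let $u\in\mathcal X$. The point $w=(1-\delta)u$ lies in $\mathcal X$, and $g(w)\le(1-\delta)g(u)$. Since $w-x=(1-\delta)(u-x)-\delta x$, inequality (3) gives

$$
g(x)-(1-\delta)g(u)\le h\langle\Delta,u-x\rangle+\ell\langle x,u-x\rangle-\delta a\langle\Delta,x\rangle-\delta b\|x\|^2.
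$$

The three inner products satisfy

$$
\begin{aligned}
2\langle\Delta,u-x\rangle&=\|p-u\|^2-\|x-u\|^2-\|\Delta\|^2,\\
2\langle x,u-x\rangle&=\|u\|^2-\|x-u\|^2-\|x\|^2,\\
-2\delta a\langle\Delta,x\rangle&\le q\delta^2\|\Delta\|^2+\tfrac{a^2}{q}\|x\|^2=(h-1)\|\Delta\|^2+(\ell+2\delta b)\|x\|^2.
\end{aligned}
$$

Substituting these and using $\frac\ell2\|u\|^2\le(q+\delta)g(u)$, we get

$$
g(x)+\frac12\|\Delta\|^2+\frac{h+\ell}2\|x-u\|^2\le Cg(u)+\frac h2\|p-u\|^2.
$$

Take $u=u_t$. Because $\frac1h=\frac1{h+\ell}+\frac1C$, Cauchy–Schwarz gives

$$
h\|x_{t-1}-u_t\|^2\le(h+\ell)\|x_{t-1}-u_{t-1}\|^2+C\|u_t-u_{t-1}\|^2.
$$

Summing over $t$ proves the lemma, as the terms $\frac{h+\ell}{2}\|x_t-u_t\|^2$ telescope. ∎

The next lemma, proved in Appendix A.2, shows that $q^*(\lambda)$ is well defined.

**Lemma 6.** *The minimum defining $\phi$ is attained, and $\phi$ is a decreasing bijection of $(0,\infty)$.*

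### 5.2 Lower bound

Let $\mathrm{ALG}$ and $\mathrm{OPT}$ denote the online cost and the optimal offline cost. The following lemma is proved in Appendix A.3.

**Lemma 7.** *Let $q>0$ and $0<\lambda\le\phi(q)$. There are constants $A,B>0$, depending only on $q$, with the following property. For every $T\ge2$ and every randomized algorithm on $\mathcal X=\mathbb R^{T+1}$, some fixed instance in $\mathcal Q_\lambda$ satisfies*

$$
\mathbb E[\mathrm{ALG}]\ge(T-1)A,\qquad \mathrm{OPT}\le\frac{TA}{1+q}+B.
$$

To obtain Theorem 2, take $q=q^*(\lambda)$. Lemma 5 with a minimizing $\delta$ gives the upper bound, and Lemma 7 with $T\to\infty$ gives the lower bound.

## 6 Conclusion

Placing the pull toward the minimizer inside the proximal objective reduces the $O(\kappa^{1/3})$ guarantee to the two elementary estimates (5) and (6). For squared movement, orthogonality removes the approximation step from the lower bound. We do not claim that the leading constant $4$ is optimal.

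## Disclosure of generative AI use

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A Proofs of supporting results

### A.1 Proof of Theorem 1(b)

*The algorithm.* We recall CPD in the one-round notation, with $v=0$. Let $r=1/(2\kappa^{1/3})$ and $\beta=1+3r$. Among the minimizers of $g$ over $\mathcal X$, let $w$ be the nearest to $p$. If $g(w)\ge\beta\|w-p\|$, CPD plays $x=w$.

Otherwise, it takes the least $\mu>0$ for which $y=\operatorname{prox}_{\mu g}(p)$ and $s=\|y-p\|$ satisfy $g(y)=\beta s$. It then sets

$$
\gamma=\frac{r^2s}{s+\beta\mu},\qquad \eta=\min\Big\{\gamma,\frac{rs}{\|y\|}\Big\},\qquad x=\Pi_K\big((1-\eta)y\big),
$$

where $\Pi_K$ is the projection onto $K=\{z\in\mathcal X:g(z)\le g(y)\}$.

The second branch is well defined. In it $g(p)>0$, since otherwise $p=w=0$. Comparing $y$ with $w$ gives $2\mu(g(y)-g(w))+\|y-p\|^2\le\|w-p\|^2$. Hence, as $\mu\to\infty$, every limit point of $y$ is a minimizer at least as close to $p$ as $w$, so $y\to w$. The continuous function $\mu\mapsto g(y)-\beta\|y-p\|$ is therefore positive at $0$ and eventually negative, and it has a least zero. There $s>0$, because $g(p)>0$, and consequently $y\ne0$.

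*Cost.* In the first branch, define $s=g(w)/\beta$. In the second, $\|x-y\|\le\eta\|y\|\le rs$. Thus both branches satisfy $g(x)\le\beta s$ and $\|x-p\|\le(1+r)s$. The round costs at most

$$
(2+4r)s=\tfrac{32}{7}(1+\kappa^{1/3})\cdot\tfrac78rs,
$$

so by (4) it suffices to prove $P(u)\ge\frac78rs$.

*Progress.* If $g(u)\ge\beta s$, as always happens in the first branch, then $P(u)\ge\beta s-(1+r)s=2rs$. Otherwise $g(u)=\theta\beta s$ with $0\le\theta<1$, and $u\in K$. Put $D=\|y-u\|$ and $R=(1-\theta)rs$. Lemma 3(a) gives

$$
\|p-u\|^2\ge D^2+s^2+2(1-\theta)\beta\mu s\ge D^2+R^2/\gamma.
$$

Let $\tau=\eta/\gamma\in(0,1]$. The vector $(1-\tau\eta,\ \tau\sqrt\gamma)$ has squared length $(1-\tau\eta)^2+\tau\eta\le1$. Cauchy–Schwarz therefore gives $\|p-u\|\ge(1-\tau\eta)D+\tau R$. This choice of vector replaces the five-case geometric lemma of He et al.

Since projection is nonexpansive, $\|x-u\|\le(1-\eta)D+\eta\|u\|$. Subtracting and using $D\ge\|y\|-\|u\|$, we get

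$$
\|p-u\|-\|x-u\|\ge\tau R+(1-\tau)\eta\|y\|-\tau(2-\tau)\gamma\|u\|\ge R-\gamma\|u\|.
$$

The last step uses $\tau(2-\tau)\le1$ and the fact that $\eta\|y\|=rs\ge R$ whenever $\tau<1$.

Lemma 3(b) gives $s\le\mu\|\nabla g(y)\|$, so $\gamma\le r^2\|\nabla g(y)\|/\beta$. By (2) and $\kappa r^3=\frac18$,

$$
\gamma^2\|u\|^2\le4\kappa r^4\theta s^2=\tfrac12r\theta s^2\le(\theta+r/8)^2s^2.
$$

Hence $P(u)\ge\theta\beta s+(1-\theta)rs-(\theta+r/8)s=\frac78rs+2r\theta s\ge\frac78rs$. ∎

### A.2 Proof of Lemma 6

The minimum is attained because $\Lambda(q,\delta)\to\infty$ as $\delta\uparrow1$. For fixed $\delta$, both $(1+q\delta^2)/q$ and $(1+q\delta^2)/(q+\delta)$ strictly decrease in $q$, and hence so does $\Lambda$. On the other hand, $q^2\Lambda$ is nondecreasing in $q$. Therefore

$$
(q/q')^2\phi(q)\le\phi(q')<\phi(q)\qquad\text{for }q<q',
$$

so $\phi$ is continuous and strictly decreasing. It is onto because $1/(q(q+1))\le\phi(q)\le\Lambda(q,0)=q^{-2}$. ∎

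### A.3 Proof of Lemma 7

*Parameters.* For $\delta\in[0,1]$, let $\beta=1-h/C=q(1-\delta^2)/C$ and $N=q^2\delta(2q+\delta)$. Note that $N+q^2\delta^2=2q^2\delta(q+\delta)$. Choose $\delta\in(0,1)$ such that

$$
\beta(q-N)=N+q^2\delta^2. \tag{7}
$$

This is possible because the left side is larger at $\delta=0$ and smaller at $\delta=1$. We do not need to know that this $\delta$ minimizes $\Lambda(q,\cdot)$.

Put $\rho=q\delta^2/\beta$. By (7),

$$
(1+\beta)(1+N)=1+\beta C-q^2\delta^2=C(1-q\delta^2).
$$

Multiplying by $1-\beta=h/C$ gives $(1-\beta^2)(1+N)=1-\beta^2\rho^2$, that is,

$$
N=\frac{\beta^2(1-\rho^2)}{1-\beta^2}. \tag{8}
$$

Since $N>0$, we have $0<\rho<1$. Finally, let

$$
G=h(1+\rho)=\frac{h^2}{1-\delta^2},\qquad A=\frac{h^2}2+Gq\delta(1-\delta).
$$

The hypothesis gives $\lambda\le\Lambda(q,\delta)=G/(q(q+\delta))$.

*The instance.* Let $e_0,\dots,e_T$ be an orthonormal basis, and let $\xi_t=\pm\sqrt{1-\rho^2}\,e_t$ with independent uniform signs. Starting from $z_0=e_0$ and $c_0=x_0=0$, define

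$$
z_t=-\rho z_{t-1}+\xi_t,\qquad c_t=c_{t-1}+hz_t,\qquad v_t=c_{t-1}+(1+q\delta)z_t,
$$

$$
f_t(x)=\max\Big\{\frac\lambda2\|x-v_t\|^2,\ G\langle z_t,v_t-x\rangle\Big\}.
$$

Each $z_t$ is a unit vector in the span of $e_0,\dots,e_t$. Every choice of signs gives an instance in $\mathcal Q_\lambda$.

*Online cost.* We take expectations over the signs and the algorithm's coins. We may assume that the expected cost is finite, so that each $x_t$ is integrable. Let $\omega_t=\mathbb E\langle z_t,x_t-c_t\rangle$, so $\omega_0=0$. The increment $\xi_t$ has mean zero and is independent of $x_{t-1}-c_{t-1}$. Hence $\mathbb E\langle z_t,x_{t-1}-c_{t-1}\rangle=-\rho\omega_{t-1}$. The inequality $\frac12\|w\|^2\ge h\langle z_t,w\rangle-h^2/2$ then gives

$$
\mathbb E\,\tfrac12\|x_t-x_{t-1}\|^2\ge\tfrac12h^2+h\omega_t+h\rho\omega_{t-1}.
$$

Since $v_t-c_t=q\delta(1-\delta)z_t$, the affine branch of $f_t$ gives

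$$
\mathbb Ef_t(x_t)\ge Gq\delta(1-\delta)-G\omega_t.
$$

For $t=T$, we use instead $\mathbb Ef_T(x_T)\ge\frac hG\mathbb Ef_T(x_T)\ge-h\omega_T$, which holds because $f_T\ge0$ and $h\le G$. As $G=h+h\rho$, every $\omega_t$ cancels when we sum these bounds. The expected cost is thus at least $(T-1)A$. By averaging, the same holds for some fixed choice of signs.

*Offline cost.* For any choice of signs and $1\le t\le T$, define

$$
n_t=\sum_{j=t+1}^T\beta^{j-t}\xi_j,\qquad u_t=c_{t-1}+z_t+n_t.
$$

Then $n_t\perp z_t$, and $\|n_t\|^2\le N$ by (8). Since $v_t-u_t=q\delta z_t-n_t$, the affine branch of $f_t(u_t)$ equals $Gq\delta$. The quadratic branch is at most

$$
\tfrac\lambda2(q^2\delta^2+N)=\lambda q^2\delta(q+\delta)\le Gq\delta.
$$

So $f_t(u_t)=Gq\delta$.

For $t\ge2$, we have $(h-1)z_{t-1}=\beta(\xi_t-z_t)$ and $n_{t-1}=\beta(\xi_t+n_t)$. Therefore

$$
u_t-u_{t-1}=(h-1)z_{t-1}+z_t+n_t-n_{t-1}=\frac hC(z_t+n_t).
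$$

By (7), $1+N=C-(q-N)=C\big(1-\frac{2q\delta(q+\delta)}{1-\delta^2}\big)$. Each round $t\ge2$ thus costs at most

$$
Gq\delta+\frac{h^2(1+N)}{2C^2}=\frac1C\Big(CGq\delta+\frac{h^2}2-Gq\delta(q+\delta)\Big)=\frac AC.
$$

The first round has the same hitting cost, and its movement cost is $\frac12\|z_1+n_1\|^2\le B$, where $B=(1+N)/2$. Hence $\mathrm{OPT}\le TA/C+B$. ∎
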